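\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dlin}{\delta^{\mathrm{lin}}}

\begin{document}
\sloppy

\title{Minimum Distance for Nonlinear Cluster LDPC Codes over Large Alphabets: A Sharp Rate Threshold and the Gap to the Singleton Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest normalized symbol distance of codes of rate $R$ in which each symbol takes part in at most $d\ge2$ local constraints. The constraints may be nonlinear. The alphabet size and the check degree may be any constants independent of the code length. We prove that nonlinear constraints improve on the linear optimum $(1-R)^{d/(d-1)}$ if and only if $R<1-2^{1-d}$. For $d=2$ the threshold is rate one half. For fixed $0<R<1$ and $d\to\infty$, we prove that the smallest gap to the Singleton bound is $d^{-(1+o(1))d}$, whereas for linear codes it is of order $1/d$. The codes are explicit, and those for large $d$ can be decoded in polynomial time up to nearly half their designed distance.
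\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes go back to Gallager \cite{Gal}, and their description by graphs with local constraints to Tanner \cite{Tan}. Over large alphabets \cite{DM} very sparse graphs become useful, down to graphs in which every variable node has degree two. Savin and Declercq \cite{SD} labeled the edges of such graphs by rectangular matrices, called clusters, and obtained minimum distance linear in the length. Nozaki, Maehara, Kasai and Sakaniwa \cite{NMKS} computed the average weight distribution of the cluster ensembles. They showed that large enough $p\times r$ clusters with a fixed ratio $p/r>1$ give a positive typical distance. In their numerical example this distance does not keep growing with the cluster size.

This raises the question of how much distance a small variable degree, or \emph{column weight}, must cost when the symbols can be as large as we like. For column weight two, the analysis of Sipser and Spielman \cite{SS} with MDS local codes gives normalized distance close to $(1-R)^2/4$. Random codes on graphs and hypergraphs were analyzed by Barg and Z\'emor \cite{BZ} and by Barg, Mazumdar and Z\'emor \cite{BMZ}. Frolov and Zyablov \cite{FZ} proved an upper bound for expander codes which lies below the Gilbert--Varshamov bound over large fields, and Frolov \cite{Fro} gave upper bounds in terms of the check degree. All these works use linear constraints. Nonlinear codes are known to beat linear ones in some other settings, such as list decoding \cite{GST} and fixed minimum distance \cite{Yek}.

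Here we allow arbitrary constraints at the check nodes. Let $\delta_d(R)$ be the best normalized symbol distance at rate $R\in(0,1)$ and column weight $d\ge2$, when the alphabet size and the check degree are arbitrary constants. For linear codes, which include all cluster codes, the corresponding value is $(1-R)^{d/(d-1)}$. We prove the following.
\begin{enumerate}
\item If $R\ge1-2^{1-d}$, then $\delta_d(R)=(1-R)^{d/(d-1)}$. At every smaller rate, $\delta_d(R)$ is strictly larger than this value (Theorem~\ref{the:threshold}).
\item If $d$ is a fixed prime power and $R\to0$, then $\delta_d(R)=1-R-\Theta(R^d)$ (Theorem~\ref{the:low}). Thus column weight two already meets the Singleton bound to first order, while linear codes stop at $1-2R+R^2$.
\item If $R$ is fixed and $d\to\infty$, then $\delta_d(R)=1-R-d^{-(1+o(1))d}$ (Theorem~\ref{the:large}). The least column weight that comes within $\epsilon$ of the Singleton bound is therefore $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. Linear codes need column weight of order $1/\epsilon$.
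\end{enumerate}
The alphabets and check degrees in our constructions are very large constants, and the Tanner graphs have short cycles. We do not determine the exact value of $\delta_d(R)$ below the threshold.

The reason for the gain can be seen on a triangle. Take three check nodes and three variable nodes, each adjacent to a different pair of them. No check node sees all three symbols, but every two symbols are seen together. For integer vectors, the equation $\bs y_1+\bs y_2+\bs y_3=\bs0$ says that a squared length vanishes, and this depends only on inner products of pairs. These few numbers can be stored in long symbols at negligible cost. The idea comes from Behrend's spheres \cite{Beh} and their use by Ruzsa and Szemer\'edi \cite{RS}. Vrana and Christandl \cite{VC} combined a similar identity with orthogonal representations of graphs \cite{LSS} in their work on entanglement distillation.

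We can thus impose a parity check on any set of variable nodes whose neighborhoods meet pairwise, even if no check node is common to them all. This turns code design into a problem on intersecting families, and the rate threshold is that of the Erd\H{o}s--Ko--Rado theorem \cite{EKR}.

Section~\ref{sec:pre} gives the definitions and two known tools. Section~\ref{sec:ub} proves the upper bound. Section~\ref{sec:con} reduces the construction of codes to a finite combinatorial problem. Section~\ref{sec:asy} treats that problem in the three regimes above and gives numerical examples.

\section{Preliminaries \label{sec:pre}}
We write $[a;b]$ for the set of integers from $a$ to $b$. Throughout, $d\ge2$.

\subsection{Codes with a Given Column Weight}
Consider a Tanner graph with a set $V$ of $N$ variable nodes, and a finite alphabet $\Sigma$. Each check node $c$ has a neighborhood $\mathcal{N}(c)\subseteq V$ and a set $C_c\subseteq\Sigma^{\mathcal{N}(c)}$ of allowed words. These define the code
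\[
 C=\{\bs x\in\Sigma^V \mid \bs x|_{\mathcal{N}(c)}\in C_c\ \text{for all } c\}.
\]
There are no hidden or punctured symbols. The column weight is the largest degree of a variable node. The rate is the actual rate $\log|C|/(N\log|\Sigma|)$. The normalized distance is the minimum symbol distance divided by $N$.

We call the code \emph{linear} if $\Sigma$ is a vector space over a finite field and every $C_c$ is a subspace. The cluster codes of \cite{SD,NMKS} are linear with $\Sigma=\F_2^r$.

A pair $(R,\delta)$ is \emph{achievable} if, for every $\epsilon>0$, there are arbitrarily long codes over one fixed alphabet, with column weight at most $d$ and bounded check degree, whose rate is at least $R-\epsilon$ and whose normalized distance is at least $\delta-\epsilon$. The set of achievable pairs is closed. For $0<R<1$, let $\delta_d(R)$ be the largest $\delta$ such that $(R,\delta)$ is achievable. Define $\dlin_d(R)$ in the same way with linear codes.

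\subsection{Two Known Tools}
The first is a case of Finner's generalized H\"older inequality.

\begin{lemma}[\cite{Fin}] \label{lem:finner}
Let each of the events $\mathcal{E}_1,\dots,\mathcal{E}_n$ be determined by a subset of a finite collection of independent random variables. If every variable belongs to at most $q$ of these subsets, then $\Pr[\bigcap_i\mathcal{E}_i]\le\prod_i\Pr[\mathcal{E}_i]^{1/q}$.
\end{lemma}

The second is the sampling property of high-dimensional expanders, which was found by Dinur and Kaufman \cite{DK}.

\begin{lemma} \label{lem:hdx}
Let $u>d$. There are arbitrarily long lists of $u$-element sets, called \emph{cells}, constructible in polynomial time, in which each point lies in a bounded number of cells and which have the following property. If $U$ is a uniform cell of the list and $e$ is a uniform $d$-subset of $U$, then every real function $f$ on $d$-sets satisfies
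\[
 \Var\bigl(\Ex[f(e)\mid U]\bigr)\le\frac{2d}{u}\Var\bigl(f(e)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
For every $\gamma>0$, Kaufman and Oppenheim \cite[Theorem 1.4]{KO} construct an infinite family of pure $u$-dimensional $\gamma$-local spectral expanders in which each vertex lies in a bounded number of top faces. Take $(1+\gamma)^u\le2$, and list all $u$-subsets of each top face, keeping repetitions. The ratio of the two variances is at most the second eigenvalue of the walk $e\to U\to e'$. By \cite[Corollary 1.12]{AL}, this eigenvalue is at most $(1+\gamma)^{u-d}d/u$.
\end{IEEEproof}

\section{Upper Bound on the Minimum Distance \label{sec:ub}}
A nonlinear code has no parity-check matrix, so we use entropy in place of rank. Let $X$ be a uniform codeword of $C$, measure entropy to the base $|\Sigma|$, and put
\[
 \rho(S):=|S|-H(X_S\mid X_{V\setminus S}),\qquad S\subseteq V.
\]

\begin{lemma} \label{lem:rho}
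The function $\rho$ has the following properties.
\begin{enumerate}
\item It is nonnegative, monotone and submodular, and $\rho(V)=N-\log_{|\Sigma|}|C|$.
\item If $|S|$ is less than the minimum distance, then $\rho(S)=|S|$.
\item If $S$ and $S'$ are disjoint and no check node is adjacent to both, then $\rho(S\cup S')=\rho(S)+\rho(S')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\rho(S)=|S|-H(X)+H(X_{V\setminus S})$. Entropy is submodular and one symbol has entropy at most $1$, which gives the first property. In the second, $X_{V\setminus S}$ determines $X_S$. For the third, fix the symbols outside $S\cup S'$. The completions to a codeword form a product set, so $X_S$ and $X_{S'}$ are conditionally independent.
\end{IEEEproof}

Separated correctable sets were used in this way by Bravyi, Poulin and Terhal \cite{BPT} for codes on a lattice. To obtain a tight bound on a whole interval of rates, we combine this with Katona's circle method \cite{Kat}. Related entropy inequalities on cycles appear in index coding \cite{BKL}.

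\begin{theorem} \label{the:ub}
Consider a sequence of codes with $N\to\infty$, over arbitrary alphabets, with column weight at most $d$ and check degree $o(N)$. Suppose that their rates are at least $R$ and their normalized distances are at least $s^d$, where $0<s\le1$. Then
\begin{equation}
 1-R\ge
 \begin{cases}
  s^{d-1}, & s\le1/2,\\
  s^d+(1-s)^d, & s>1/2.
 \end{cases} \label{eq:ub}
\end{equation}
If the codes are linear, then $1-R\ge s^{d-1}$ in both cases.
\end{theorem}
\begin{IEEEproof}
By adding check nodes of degree one that forbid nothing, we may assume that every variable node has exactly $d$ distinct neighbors. For a set $A$ of check nodes, let $S(A)$ be the set of variable nodes all of whose neighbors lie in $A$.

Let $A$ contain each check node independently with probability $\sigma<s$. Then $|S(A)|$ has mean $\sigma^dN$. Its variance is $o(N^2)$, because each variable node shares a neighbor with $o(N)$ others. Hence $|S(A)|$ is below the minimum distance with probability $1-o(1)$, and
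\begin{equation}
 \Ex\,\rho(S(A))=\sigma^dN-o(N). \label{eq:rand}
\end{equation}

\emph{The case $s>1/2$.} Take $1/2<\sigma<s$. Lemma~\ref{lem:rho} gives $\rho(S(A))+\rho(S(A^c))\le\rho(V)\le(1-R)N$. Apply \eqref{eq:rand} to both $A$ and $A^c$, and let $N\to\infty$ and $\sigma\to s$.

\emph{The case $s\le1/2$.} Take a rational number $\sigma=k/m\in(0,s)$. Give each check node an independent uniform position in $\Z_m$. For $i\in\Z_m$, let $A_i$ be the set of check nodes with position in $\{i,\dots,i+k-1\}$. For $t\ge1$ put
\[
 S_{i,t}:=S(A_i)\cup\dots\cup S(A_{i+t-1}),\qquad
 \Lambda_t:=\sum_{i\in\Z_m}\rho(S_{i,t}).
\]
For $t\ge2$, the sets $S_{i,t}$ and $S_{i+1,t}$ have union $S_{i,t+1}$, and their intersection contains $S_{i+1,t-1}$. Submodularity and monotonicity give
\begin{equation}
 2\Lambda_t\ge\Lambda_{t+1}+\Lambda_{t-1}. \label{eq:concave}
\end{equation}
The neighbors of $S_{i,t}$ have positions $i,\dots,i+t+k-2$, and those of $S(A_{i+t+k-1})$ lie in the next $k$ positions. These two arcs are disjoint if $t+2k-1\le m$. Both sets lie in $S_{i,t+k}$, so Lemma~\ref{lem:rho} gives
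\begin{equation}
 \Lambda_{t+k}\ge\Lambda_t+\Lambda_1\qquad(1\le t\le m-2k+1). \label{eq:step}
\end{equation}
In particular $\Lambda_{k+1}\ge2\Lambda_1$. By \eqref{eq:concave}, the inequality $\Lambda_t\ge\Lambda_1(t+k-1)/k$ holds for $1\le t\le k+1$. By \eqref{eq:step} and induction, it holds for all $t\le m-k+1$. For the last of these values,
\[
 m(1-R)N\ge m\rho(V)\ge\Lambda_{m-k+1}\ge\frac{m}{k}\Lambda_1.
\]
By \eqref{eq:rand}, $\Ex\Lambda_1=m\sigma^dN-o(N)$. Therefore $1-R\ge\sigma^{d-1}$, and we let $\sigma\to s$.

\emph{Linear codes.} Let $\dim\Sigma=r$. From the local parity checks choose a basis of the dual code. It has at most $(1-R)rN$ members, each belonging to one check node. Only those belonging to $A$ involve $S(A)$. When $|S(A)|$ is below the minimum distance, there must be at least $r|S(A)|$ of them. Taking expectations gives $\sigma^d\le\sigma(1-R)$ for every $\sigma<s$.
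\end{IEEEproof}

The right side of \eqref{eq:ub} is continuous and strictly increasing in $s$. In particular, \eqref{eq:ub} holds for every achievable pair $(R,s^d)$.

\begin{corollary} \label{cor:ub}
For all $0<R<1$ we have $\dlin_d(R)\le(1-R)^{d/(d-1)}$. Moreover,
\[
 \delta_d(R)\le
 \begin{cases}
  (1-R)^{d/(d-1)}, & R\ge1-2^{1-d},\\
  1-R-(R/d)^d, & R\le1-2^{1-d}.
 \end{cases}
\]
\end{corollary}
\begin{IEEEproof}
The linear bound is immediate. Write $\delta_d(R)=s^d$. If $R\ge1-2^{1-d}$, then \eqref{eq:ub} forces $s\le1/2$, and the first case follows.

Let $R\le1-2^{1-d}$. If $s\le1/2$, then $1-R-s^d\ge2^{-d}\ge(R/d)^d$. If $s>1/2$, then $1-R-s^d\ge(1-s)^d$ and $d(1-s)\ge1-s^d\ge R$.
\end{IEEEproof}

\section{Construction of Nonlinear Cluster LDPC Codes \label{sec:con}}
We first describe a finite object from which a whole family of codes can be built.

\subsection{Patterns and Designs}
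A \emph{pattern} of dimension $k$ on $[1;u]$ assigns a vector $\bs w_e\in\Z^k$ to every $d$-subset $e$ of $[1;u]$, in such a way that
\begin{equation}
 \langle\bs w_e,\bs w_{e'}\rangle=0\qquad\text{whenever } e\cap e'=\emptyset. \label{eq:orth}
\end{equation}
For example, the indicator function of a pairwise intersecting family is a pattern of dimension one.

A \emph{design} is a finite list of patterns of the same dimension $k$. Equivalently, it is a random pattern taking finitely many values with rational probabilities. For a family $\cF$ of $d$-subsets of $[1;u]$, put
\[
 \mu(\cF):=|\cF|\Big/\binom ud,\qquad
 \psi(\cF):=\frac1k\,\Ex\,\rk\{\bs w_e\mid e\in\cF\},
\]
where the rank is over $\mathbb{Q}$. For a random intersecting family, $\psi(\cF)$ is the probability that it contains a member of $\cF$.

A pair $(\kappa,\delta)\in(0,1)^2$ is \emph{admissible} if, for every $\kappa'>\kappa$ and all large $u$, some design on $[1;u]$ satisfies
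\[
 \kappa'\psi(\cF)\ge\mu(\cF)\qquad\text{whenever }\mu(\cF)\le\delta.
\]
It is \emph{strongly admissible} if these designs can be chosen to have dimension one and also to satisfy $\kappa'\psi(\cF)\ge2\mu(\cF)$ whenever $\mu(\cF)\le\delta/2$.

\begin{theorem} \label{the:con}
Let $(\kappa,\delta)$ be admissible and $\epsilon>0$. There are arbitrarily long codes over a fixed alphabet, with column weight $d$ and bounded check degree, whose rate is at least $1-\kappa-\epsilon$ and whose normalized distance is at least $\delta-\epsilon$. They can be constructed and encoded in time polynomial in $N$. If the pair is strongly admissible, any $(\delta/2-\epsilon)N$ symbol errors can also be corrected in time polynomial in $N$.
\end{theorem}

We build a system of linear equations which does not fit the Tanner graph, show that its solutions have large weight, and then enforce the equations by nonlinear constraints which do fit.

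\subsection{The Tanner Graph}
Fix a design on $[1;u]$ and a list of cells from Lemma~\ref{lem:hdx}. The check nodes are the points. The variable nodes are the pairs $v=(U,e)$, where $U$ is an entry of the list and $e$ is a $d$-subset of $U$. The node $(U,e)$ is joined to the $d$ points of $e$. The column weight is $d$ and the check degree is bounded.

Identify each cell with $[1;u]$ in any way. We introduce one \emph{equation} $j$ for each pair of a cell $U$ and a pattern $\bs w$ of the design. It involves the set $V_j$ of all variable nodes $v=(U',e)$ with $e\subseteq U$, and such a node has coefficient $\bs w_{j,v}:=\bs w_e$.

Let $M$ be the number of equations. The ratio $M/N$ does not depend on $N$. There is a constant $B$ such that $|V_j|\le B$ and each variable node lies in at most $B$ equations. For $S\subseteq V$, write $\rk_j(S):=\rk\{\bs w_{j,v}\mid v\in S\cap V_j\}$.

\begin{lemma} \label{lem:lift}
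Suppose that $\psi(\cF)\ge\alpha\mu(\cF)$ whenever $\mu(\cF)\le\delta$, and that $\binom ud\ge2/\epsilon$. Then every $S\subseteq V$ with $|S|\le(\delta-\epsilon)N$ satisfies
\[
 \sum_j\rk_j(S)\ge\alpha\Bigl(1-\frac{8d}{u\epsilon^2}\Bigr)\frac{kM}{N}|S|.
\]
\end{lemma}
\begin{IEEEproof}
Among the variable nodes with second component $e$, let $f(e)$ be the fraction that lie in $S$. Then $f(e)$ has mean $\omega:=|S|/N$ and variance at most $\omega$. Put $F(U):=\Ex[f(e)\mid U]$ and $\cF_U:=\{e\subseteq U\mid f(e)>0\}$. We have
\[
 \sum_j\rk_j(S)=kM\,\Ex\,\psi(\cF_U),\qquad F(U)\le\mu(\cF_U).
\]
Call $U$ good if $F(U)\le\delta-\epsilon/2$. For a good cell, $\cF_U$ has a subfamily of density between $F(U)$ and $\delta$. Since $\psi$ is monotone, $\psi(\cF_U)\ge\alpha F(U)$.

By Lemma~\ref{lem:hdx} and Chebyshev's inequality, the other cells have total probability at most $8d\omega/(u\epsilon^2)$. As $F\le1$, they contribute at most this much to $\Ex F=\omega$. Averaging over the good cells proves the claim.
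\end{IEEEproof}

\subsection{The Clusters}
We need labels for which a Hall-type condition on ranks excludes nonzero solutions. Deterministic block matrices that detect Hall's condition were introduced for bipartite matching by Chatterjee et al.\ \cite{CGGRT}; see also \cite{KS}. We use a variant of size independent of $N$, based on shifts as in zigzag-decodable codes \cite{SG}. Unlike \cite{SD}, we do not require $p\ge r$.

Let $a>B^2$, $b$ and $T$ be positive integers. Let $P\ge aB$ be a prime, so large that reduction modulo $P$ preserves the rank of every set of vectors from a pattern of the design. The symbol $x_v$ is a polynomial in $\F_P[z,t]$ of degree less than $b$ in $z$ and less than $T$ in $t$. It has $r:=bT$ coefficients.

For each $j$, number the nodes $v\in V_j$ by distinct integers $n_{j,v}\in[0;B-1]$. For each $v$, choose distinct elements $\theta_{j,v,i}\in\F_P$, one for each equation $j$ containing $v$ and each $i\in[0;a-1]$. The cluster $h_{j,v}$ is the linear map
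\[
 h_{j,v}x_v:=\bigl(t^{\,i\,n_{j,v}}\,x_v(\theta_{j,v,i},t)\bigr)_{i\in[0;a-1]}\in\F_P^{\,p},
 \qquad p:=a(T+aB),
\]
where polynomials are written as coefficient vectors. The equations are
\begin{equation}
 \sum_{v\in V_j}\bs w_{j,v}\otimes h_{j,v}x_v=\bs0\in\F_P^{\,kp},\qquad j\in[1;M]. \label{eq:sys}
\end{equation}

\begin{lemma} \label{lem:label}
The support $S$ of any nonzero solution of \eqref{eq:sys} satisfies $(a-B^2)\sum_j\rk_j(S)<b|S|$.
\end{lemma}
\begin{IEEEproof}
For $v\in S$, let $t^{\phi_v}f_v(z)$ be the nonzero term of $x_v$ of lowest degree in $t$. Call a triple $(j,v,i)$ with $v\in S\cap V_j$ a \emph{zero} if $f_v(\theta_{j,v,i})=0$. Since $\deg f_v<b$, there are at most $(b-1)|S|$ zeros.

Fix $j$. For all but at most $B^2$ values of $i$, the integers $\phi_v+i\,n_{j,v}$ with $v\in S\cap V_j$ are distinct. Fix such an $i$ and order the nodes by increasing value of these integers. Exactly $\rk_j(S)$ nodes $v$ have $\bs w_{j,v}$ outside the span of the vectors of the earlier nodes.

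For such a node, take a linear functional that is $1$ on $\bs w_{j,v}$ and $0$ on the earlier vectors. Apply it to the $i$th part of equation $j$. The earlier nodes drop out, and the later nodes contribute only higher powers of $t$. The coefficient of $t^{\phi_v+i\,n_{j,v}}$ is therefore $f_v(\theta_{j,v,i})$, and it must vanish. This gives at least $(a-B^2)\sum_j\rk_j(S)$ zeros.
\end{IEEEproof}

\subsection{The Nonlinear Constraints}
The nodes of one equation need not have a common check node. The next lemma enforces the equations nevertheless.

\begin{lemma} \label{lem:gram}
Fix the design, $B$, $a$, $b$, $T$ and $\eta>0$. Take $P$ large and then an integer $L$ large, both independent of $N$. There is a code $C$ on the Tanner graph above with the following properties. Each symbol consists of $L$ elements of $\F_P^r$ and a tag, and the tag occupies at most a fraction $\eta$ of its bits. Deleting the tags is a bijection from $C$ onto the $L$-tuples of solutions of \eqref{eq:sys}.
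\end{lemma}
\begin{IEEEproof}
Fix an equation $j$. For $v\in V_j$, apply $h_{j,v}$ to the $L$ parts of the symbol, and write the result as an integer vector $\bs y_v\in[0;P-1]^{pL}$. Put $\bs Y_v:=\bs w_{j,v}\otimes\bs y_v\in\Z^{kpL}$. Equation $j$ holds in all $L$ parts if and only if
\begin{equation}
 \sum_{v\in V_j}\bs Y_v=P\bs m \label{eq:carry}
\end{equation}
for an integer vector $\bs m$. Its entries are then at most $BW$ in absolute value, where $W$ bounds the absolute values of the entries of the patterns.

A \emph{certificate} for $j$ consists of a vector $\bs m\in[-BW;BW]^{kpL}$ and integers $\Gamma_{v,v'}$ and $\Gamma_v$, for $v,v'\in V_j$, of absolute value at most $kpLBW^2P^2$. We require that $\Gamma_{v,v'}=0$ if $v$ and $v'$ have no common check node, and that
\begin{equation}
 \sum_{v,v'}\Gamma_{v,v'}-2P\sum_v\Gamma_v+P^2\|\bs m\|^2=0. \label{eq:cert}
\end{equation}
The tag of a variable node holds one certificate for each equation containing it. Unused parts of the tag are required to be zero.

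A check node examines every pair $v,v'$ of its neighbors, including $v=v'$, and every equation containing both. It requires that the two nodes hold the same certificate for this equation, and that
\[
 \Gamma_{v,v'}=\langle\bs Y_v,\bs Y_{v'}\rangle,\qquad \Gamma_v=\langle\bs Y_v,\bs m\rangle.
\]

Suppose that all check nodes are satisfied. Since $d\ge2$, any two $d$-subsets of a cell are linked by a chain of $d$-subsets in which consecutive ones meet. Hence all nodes of $V_j$ hold the same certificate for $j$. If $v$ and $v'$ have no common check node, then $\langle\bs Y_v,\bs Y_{v'}\rangle=0=\Gamma_{v,v'}$ by \eqref{eq:orth}. So every entry of the certificate is the true inner product, and \eqref{eq:cert} says that $\|\sum_v\bs Y_v-P\bs m\|^2=0$. This proves \eqref{eq:carry} and shows that the tags are determined by the rest of the word. Conversely, for any $L$-tuple of solutions, the true carry vectors and inner products give tags that satisfy all check nodes.

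A tag has $O(L+\log P)$ bits, with a constant independent of $L$, $P$ and $N$. The rest of the symbol has $rL\log_2P$ bits. The ratio is at most $\eta$ for large $P$ and $L$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{the:con}}
We may assume that $\epsilon$ is small. Put $\kappa'=\kappa+\epsilon/4$ and $\kappa''=\kappa+\epsilon/2$. For large $u$, admissibility and Lemma~\ref{lem:lift} give $\sum_j\rk_j(S)\ge kM|S|/(\kappa''N)$ whenever $|S|\le(\delta-\epsilon)N$. Choose
\[
 b:=\Bigl\lfloor\frac{(a-B^2)kM}{\kappa''N}\Bigr\rfloor.
\]
By Lemma~\ref{lem:label}, every nonzero solution of \eqref{eq:sys} has more than $(\delta-\epsilon)N$ nonzero symbols. The solutions form a space of rate at least
\[
 1-\frac{kpM}{rN}=1-\frac{kaM}{bN}\Bigl(1+\frac{aB}{T}\Bigr).
\]
This is at least $1-\kappa-3\epsilon/4$ if $a$ and then $T$ are large. Lemma~\ref{lem:gram} with $\eta=\epsilon/4$ gives a code of the required rate, and adding tags cannot reduce the distance. To encode, we use linear algebra and then compute the tags.

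Now let the pair be strongly admissible. Lemma~\ref{lem:lift}, with $\alpha=2/\kappa'$ and with $\delta/2$ in place of $\delta$, gives
\begin{equation}
 (a-B^2)\sum_j\rk_j(S)\ge2b|S|\qquad\text{for }|S|\le(\delta/2-\epsilon)N. \label{eq:two}
\end{equation}
The decoder discards the tags and applies linear programming decoding \cite{FWK,FSBG} to each of the $L$ parts. The unknowns are a distribution $\lambda_v$ on $\F_P^r$ for each variable node and a distribution on the local solutions of each equation, with consistent marginals. The objective to be minimized is the expected number of disagreements with the received word. This program has size $O(N)$.

By translation, assume that zero was sent. Let $E$ be the set of errors, with $|E|\le(\delta/2-\epsilon)N$. The zero word has objective value $|E|$. Consider any other vertex of the feasible polytope, and put $\pi_v:=1-\lambda_v(0)$. Not all $\pi_v$ vanish.

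We use the graph-cover interpretation of such a point \cite{VK}. Let $n$ be a common denominator of its coordinates. Take $n$ copies of every variable node and every equation, and give them values and local solutions in the prescribed proportions. For each incidence, match the copies so that the values agree. The result is a nonzero solution of a system of the form \eqref{eq:sys}, with the inherited coefficients and clusters. The proof of Lemma~\ref{lem:label} uses no property of the graph beyond the bound $B$, so it applies to this system.

The support of this solution has size $n\sum_v\pi_v$. At least $n\max_v\pi_v$ copies of equation $j$ have rank one on the support, where the maximum is over $v\in V_j$ with $\bs w_{j,v}\ne0$. With $E_y:=\{v\in E\mid\pi_v>y\}$, this maximum is at least $\int_0^1\rk_j(E_y)\,dy$. Lemma~\ref{lem:label} and \eqref{eq:two} give
\[
 b\sum_v\pi_v>(a-B^2)\int_0^1\sum_j\rk_j(E_y)\,dy
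 \ge2b\int_0^1|E_y|\,dy=2b\sum_{v\in E}\pi_v.
\]
The objective value is therefore at least $\sum_{v\notin E}\pi_v+\sum_{v\in E}(1-\pi_v)>|E|$. The transmitted word is the unique optimum. \hfill\IEEEQED

\section{Asymptotic Analysis \label{sec:asy}}
We now apply Theorem~\ref{the:con} to three designs. Throughout, $\cF$ is a nonempty family of $d$-subsets of $[1;u]$, and we abbreviate $\mu=\mu(\cF)$ and $\psi=\psi(\cF)$. Let $\cK$ consist of all subsets of members of $\cF$. Let $\xi_1,\xi_2,\dots$ be independent uniform elements of $[1;u]$, and put $\tau_t:=\Pr[\{\xi_1,\dots,\xi_t\}\in\cK]$. Then
\begin{equation}
 \tau_t\ge\mu^{t/d}\qquad(1\le t\le d). \label{eq:shadow}
\end{equation}
Indeed, $\{\xi_1,\dots,\xi_d\}$ can be extended at random to a uniform $d$-set, so $\tau_d\ge\mu$. Lemma~\ref{lem:finner}, applied to the $d$ cyclic intervals of $t$ indices, gives $\tau_d\le\tau_t^{d/t}$.

\subsection{The Rate Threshold}
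\begin{theorem} \label{the:threshold}
Let $d\ge2$ and $0<R<1$. Then $\dlin_d(R)=(1-R)^{d/(d-1)}$, and
\[
 \delta_d(R)>\dlin_d(R)\quad\text{if and only if}\quad R<1-2^{1-d}.
\]
For $R<1-2^{1-d}$ we have $\delta_d(R)\ge s^d$, where $s\in(1/2,1)$ solves $s^{d-2}(1+2s^2)=3(1-R)$. In particular, $\delta_2(R)\ge1-3R/2$ for $R<1/2$.
\end{theorem}
\begin{IEEEproof}
Let $0<s<1$, and suppose that $x:=\mu^{1/d}\le s$.

First take the random family of all $d$-sets containing $\xi_1$. By \eqref{eq:shadow}, $\psi=\tau_1\ge x\ge\mu/s^{d-1}$, so $(s^{d-1},s^d)$ is admissible. In this design, the nodes with a nonzero coefficient in an equation have a common check node. The equation can be imposed there without tags, and the code is linear. Together with Corollary~\ref{cor:ub}, this determines $\dlin_d(R)$ and shows that $\delta_d(R)=\dlin_d(R)$ for $R\ge1-2^{1-d}$.

Next take the family of all $d$-sets that contain $\xi_i$ for at least two indices $i\in\{1,2,3\}$. It is intersecting. It contains a member of $\cF$ in each of the three disjoint events
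\[
 \{\xi_1,\xi_2\}\in\cK;\qquad
 \{\xi_1,\xi_3\}\in\cK,\ \{\xi_2\}\notin\cK;\qquad
 \{\xi_2,\xi_3\}\in\cK,\ \{\xi_1\}\notin\cK.
\]
Their total probability is $\tau_2(3-2\tau_1)\ge x^2(3-2\tau_1)$.

For rational $s$, use the second family with probability $1/(1+2s^2)$ and the first family otherwise. Then
\[
 \psi\ge\frac{2s^2\tau_1+x^2(3-2\tau_1)}{1+2s^2}
 \ge\frac{3x^2}{1+2s^2}\ge\frac{\mu}{\kappa(s)},
 \qquad \kappa(s):=\frac{s^{d-2}(1+2s^2)}{3}.
\]
By Theorem~\ref{the:con} and closedness, $(1-\kappa(s),s^d)$ is achievable for all $0<s<1$.

Finally, $s^{d-1}-\kappa(s)=s^{d-2}(2s-1)(1-s)/3$ is positive for $1/2<s<1$. If $R<1-2^{1-d}$, then $s_0:=(1-R)^{1/(d-1)}$ lies in this interval, so $\kappa(s_0)<1-R$. The function $\kappa$ is increasing with $\kappa(1)=1$. Hence $\kappa(s)=1-R$ has a solution $s\in(s_0,1)$, and $\delta_d(R)\ge s^d>s_0^d=\dlin_d(R)$.
\end{IEEEproof}

\subsection{Low Rate}
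Patterns of higher dimension allow disjoint sets to take part in the same equation. This gives the correct order of the gap at low rate.

\begin{theorem} \label{the:low}
Let $d$ be a prime power and $0<R<1-1/d$. Then $\delta_d(R)\ge\delta$, where $\delta\in(0,1)$ solves
\begin{equation}
 \sum_{l=0}^{d-1}(1-\delta)^l=\frac1{1-R}. \label{eq:affine}
\end{equation}
Consequently,
\[
 \Bigl(\frac Rd\Bigr)^d\le1-R-\delta_d(R)\le\frac{R^d}{(1-R)^{d-1}}.
\]
\end{theorem}
\begin{IEEEproof}
There are $d$ orthogonal bases of $\mathbb{Q}^d$ such that any choice of one vector from each is linearly independent. To see this, choose them one at a time. The vectors of each new basis need only avoid finitely many proper subspaces. A random real orthogonal basis does so almost surely, the condition is open, and rational orthogonal bases are dense. Scale the vectors to be integral, and write the bases as $\{\bs b_{i,l}\mid l\in\F_d\}$ for $i\in\F_d$.

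Map the plane $\F_d^2$ into $[1;u]$ by a uniform injection. Assign $\bs b_{i,l}$ to the image of the line $\{(x,ix+l)\mid x\in\F_d\}$, and assign zero to all other $d$-sets. Disjoint lines have the same slope, so this is a pattern of dimension $d$.

Its rank on $\cF$ is at least the number of slopes for which some line is mapped to a member of $\cF$. Hence $\psi$ is at least the probability that one of $d$ uniformly random disjoint $d$-sets $e_1,\dots,e_d$ belongs to $\cF$. Given $e_l$, the joint law of $e_1,\dots,e_{l-1}$ is within total variation distance $d^4/u$ of that of independent uniform $d$-sets. Summing over the first index $l$ with $e_l\in\cF$ gives
\[
 \psi\ge\mu\Bigl(\sum_{l=0}^{d-1}(1-\mu)^l-\frac{d^5}{u}\Bigr).
\]
For $\mu\le\delta$, the sum is at least $1/(1-R)$. Thus $(1-R,\delta)$ is admissible, and Theorem~\ref{the:con} applies.

Equation \eqref{eq:affine} gives $1-R-\delta=(1-R)(1-\delta)^d$ and $1-\delta\le R/(1-R)$. This proves the upper bound on the gap. The lower bound is Corollary~\ref{cor:ub}, since $1-1/d\le1-2^{1-d}$.
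\end{IEEEproof}

\subsection{Large Column Weight}
To match Corollary~\ref{cor:ub} at a fixed rate, we need a random intersecting family that misses any given dense family with probability only $d^{-(1+o(1))d}$. We use a projective plane with a majority vote at each point. Compositions of this kind are known from quorum systems \cite{MRW}. The main task is to analyze this one against an arbitrary family $\cF$.

Let $d$ be large and put $g:=\lceil\ln d\rceil$. Let $q$ be the largest integer such that $q-1$ is prime and
\begin{equation}
 qg\le(1-2/g)d. \label{eq:q}
\end{equation}
By the prime number theorem, $qg=(1-o(1))d$. A \emph{block} is a sequence of $2g-1$ independent uniform elements of $[1;u]$. A set \emph{wins} a block if it contains the entries in at least $g$ of its positions.

\begin{lemma} \label{lem:select}
Let $d$ be large and $\mu\ge e^{-g^2}$. Given $q$ independent blocks, the probability that no member of $\cF$ wins all of them is at most
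\[
 \zeta:=e^{-g^2}+d\,(8g^4/d)^g=d^{-(1+o(1))g}.
\]
\end{lemma}
\begin{IEEEproof}
We select the entries greedily, guided by a potential that measures how far the selected set can still be extended inside $\cK$. Put $\beta:=2g^3/d$, and for $J\subseteq[1;u]$ define
\[
 \Phi(J):=\max_{0\le t\le d}e^{\beta t}\Pr\bigl[J\cup\{\xi_1,\dots,\xi_t\}\in\cK\bigr].
\]
The potential cannot increase when $J$ grows. It is positive only if $J\in\cK$, and $\Phi(\emptyset)\ge\mu e^{\beta d}$.

If $\Phi(J)>1$, the maximum is attained at some $t\ge1$. Using $t-1$ for the set $J\cup\{\xi\}$, with $\xi$ uniform, shows that $\Ex\,\Phi(J\cup\{\xi\})\ge e^{-\beta}\Phi(J)$. Hence the loss
\[
 Z:=1-\Phi(J\cup\{\xi\})/\Phi(J)\in[0,1]
\]
has mean at most $\beta$.

Extend each block to an infinite independent sequence. Start with $J=\emptyset$ and process the blocks in order. Read the entries of the current block one at a time. Accept an entry and add it to $J$ if its loss is at most $1/g$, and reject it otherwise. Move to the next block after $g$ acceptances. Stop the whole process if $\Phi(J)\le1$.

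Given the past, an entry is rejected with probability at most $\beta g<1$. The probability that some block has $g$ rejections among its first $2g-1$ entries is therefore at most
\begin{equation}
 q\binom{2g-1}{g}(\beta g)^g\le d\,(8g^4/d)^g. \label{eq:reject}
\end{equation}

Let $J_l$ be the set after $l$ acceptances, kept unchanged once the process has stopped. Given the past, the next accepted entry is uniform conditioned on $Z\le1/g$. This conditioning does not increase the mean of $Z$. For $Z\le1/g$ we have $1/(1-Z)\le1+Z/(1-1/g)$. Each acceptance thus multiplies the expectation of $1/\Phi$ by at most $\exp(\beta/(1-1/g))$. By \eqref{eq:q}, $qg/(1-1/g)\le(1-1/g)d$, and so
\begin{equation}
 \Pr[\Phi(J_{qg})\le1]\le\Ex\frac1{\Phi(J_{qg})}
 \le\frac1\mu\exp\Bigl(-\beta d+\frac{\beta qg}{1-1/g}\Bigr)
 \le\frac{e^{-2g^2}}{\mu}\le e^{-g^2}. \label{eq:stop}
\end{equation}

Outside the events bounded in \eqref{eq:reject} and \eqref{eq:stop}, the set $J_{qg}$ lies in $\cK$ and wins all $q$ original blocks. So does a member of $\cF$ that contains it.
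\end{IEEEproof}

\begin{theorem} \label{the:large}
Fix $0<R<1$. As $d\to\infty$,
\[
 1-R-\delta_d(R)=d^{-(1+o(1))d}.
\]
Moreover, there is $\gamma_d=d^{-(1+o(1))d}$ such that $(1-R,(1-R)(1-\gamma_d))$ is strongly admissible for all large $d$. The decoding guarantee of Theorem~\ref{the:con} therefore holds for this pair.
\end{theorem}
\begin{IEEEproof}
Take the projective plane of order $q-1$. It has $q^2-q+1$ lines, each line has $q$ points, and each point lies on $q$ lines. Place an independent block at each point. Consider the family of all $d$-sets that win every block on some line. Any two lines meet, and two sets that win the same block share an element. Hence the family is intersecting.

Suppose that $\mu\ge e^{-g^2}$. Say that a line fails if no member of $\cF$ wins all its blocks. The family misses $\cF$ exactly when all lines fail. By Lemmas~\ref{lem:select} and~\ref{lem:finner},
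\[
 1-\psi\le\zeta^{(q^2-q+1)/q}\le\zeta^{q-1}=:\gamma_d=d^{-(1+o(1))d}.
\]

Suppose that $\mu<e^{-g^2}$. Consider only the first $g$ entries of each block on one line. By \eqref{eq:shadow} and \eqref{eq:q},
\[
 \psi\ge\tau_{qg}\ge\mu^{1-2/g}\ge e^{2g}\mu\ge d^2\mu.
\]

In both cases $\psi\ge\min\{d^2\mu,\,1-\gamma_d\}$. Put $\delta=(1-R)(1-\gamma_d)$, and let $d^2\ge2/(1-R)$. Then $(1-R)\psi\ge\min\{2\mu,\delta\}$, which is strong admissibility. Theorem~\ref{the:con} gives $1-R-\delta_d(R)\le\gamma_d$. For large $d$, Corollary~\ref{cor:ub} gives $1-R-\delta_d(R)\ge(R/d)^d=d^{-(1+o(1))d}$.
\end{IEEEproof}

Solving for $d$ in Theorem~\ref{the:large} and in the formula for $\dlin_d(R)$ gives the following comparison.

\begin{corollary} \label{cor:weight}
Fix $0<R<1$ and let $\epsilon\to0$. The least $d$ with $\delta_d(R)\ge1-R-\epsilon$ is
\[
 (1+o(1))\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}.
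\]
The least $d$ with $\dlin_d(R)\ge1-R-\epsilon$ is $(1+o(1))\frac{1-R}{\epsilon}\ln\frac1{1-R}$.
\end{corollary}

\subsection{Numerical Examples}
Table~\ref{tab:num} compares the linear optimum with our bounds on $\delta_d(R)$. The lower bound is the better of Theorems~\ref{the:threshold} and~\ref{the:low}, rounded down. The upper bound comes from \eqref{eq:ub}. It and the linear optimum are rounded up.

\begin{table}[h]
\centering
\caption{Normalized symbol distance at column weight $d$ and rate $R$}
\label{tab:num}
\begin{tabular}{cc|c|cc}
\hline
$d$ & $R$ & Linear optimum & Lower bound on $\delta_d(R)$ & Upper bound on $\delta_d(R)$\\
\hline
2 & 1/10 & 0.8100 & 0.8888 & 0.8973\\
2 & 1/5  & 0.6400 & 0.7500 & 0.7873\\
2 & 1/3  & 0.4445 & 0.5000 & 0.6221\\
2 & 1/2  & 0.2500 & 0.2500 & 0.2500\\
3 & 1/2  & 0.3536 & 0.3859 & 0.4906\\
4 & 1/2  & 0.3969 & 0.4563 & 0.4994\\
8 & 1/2  & 0.4529 & 0.4979 & 0.5000\\
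\hline
\end{tabular}
\end{table}

The examples in \cite{NMKS} have column weight two and design rate one half, which is exactly the threshold. At this rate and column weight, no choice of alphabet, bounded-degree graph or local constraints gives asymptotic normalized distance above $1/4$. With column weight eight, nonlinear codes reach $0.4979$. Linear codes need column weight above $160$ to do the same.

\section{Conclusion}
We have shown that, when the alphabet size and the check degree are arbitrary constants, nonlinear constraints increase the best symbol distance at column weight $d$ exactly for rates below $1-2^{1-d}$. At any fixed rate, they reduce the gap to the Singleton bound from order $1/d$ to $d^{-(1+o(1))d}$, and no code does better. The exact value of $\delta_d(R)$ below the threshold remains open, even for $d=2$. We also do not know how small the alphabet can be made, or whether the gain survives on Tanner graphs of large girth.

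\end{document}
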